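# How Much Fisher Degeneracy Can a Penalty Repair? The Exact Complexity Exponent of Log-Linear Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy gradient (PG) methods usually either assume a non-degenerate Fisher matrix or, for tabular soft-max policies, add a log barrier. We ask how much degeneracy the best possible penalty can make up for. We answer this for every log-linear policy class on a finite MDP whose rewards and transitions are affine in the features and whose initial distribution has full support. The answer is a number $\kappa\ge1$ that is read off from the faces of the feature polytope. With a barrier built from the facets of this polytope, gradient ascent finds an $\epsilon$-optimal policy in $\tilde O(\epsilon^{-\kappa})$ iterations. With any reward-independent penalty, it needs $\Omega(\epsilon^{-\kappa})$ iterations in the worst case over rewards and initial policies. We characterize the classes with $\kappa=1$. They include tabular policies and quadratic logits, whereas polynomial logits of odd degree $p\ge3$ on at least $p+2$ actions have $\kappa\ge2^{p-1}$. Finally, a single-loop momentum-based method with batch size one finds an $\epsilon$-optimal policy from $\tilde O(\epsilon^{-2\kappa})$ trajectories.

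## 1 Introduction

Most global convergence proofs for PG methods rest on one implication: a small gradient forces a nearly optimal policy. Once this is available, tools from nonconvex optimization, such as momentum, give global rates.

Ding, Zhang and Lavaei (2022) obtain the implication in two ways. For tabular soft-max policies, they use the log barrier of Agarwal et al. (2021), for which a gradient of order $\epsilon$ certifies $\epsilon$-optimality. For general policies, they assume that the Fisher matrix is uniformly positive definite. They observe that the two settings are disjoint, and they leave log-linear policies open. The second setting has since been shown to be very restrictive: with zero approximation error, its assumptions force the objective to be constant (Naskar et al., 2026). Some degeneracy must therefore be tolerated, and the tabular barrier is one case in which a penalty makes up for it. This suggests a question that, to our knowledge, has not been studied:

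> *For a given policy class, how much Fisher degeneracy can a penalty repair, and how fast is PG with the best penalty?*

| Result | Policy class | Penalty | Complexity |
|---|---|---|---|
| Agarwal et al. (2021) | tabular | log barrier | $O(\epsilon^{-2})$ iterations |
| Zhang et al. (2021) | tabular | log barrier | $\tilde O(\epsilon^{-6})$ trajectories |
| Ding et al. (2022) | tabular | log barrier | $\tilde O(\epsilon^{-4.5})$ trajectories |
| Theorem 4.6 | log-linear | facet barrier | $\tilde O(\epsilon^{-\kappa})$ iterations |
| Theorem 4.11 | log-linear | any | $\Omega(\epsilon^{-\kappa})$ iterations |
| Theorem 4.7 | log-linear | facet barrier | $\tilde O(\epsilon^{-2\kappa})$ trajectories |

*Table 1: Dependence on $\epsilon$ for penalized PG. Iteration counts refer to exact gradients. Tabular policies have $\kappa=1$.*

We settle the question for log-linear policies. Our contributions are as follows.

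- We identify the quantity that takes the place of the Fisher constant. It is the size of the inverse Fisher matrix on the directions in which the mean feature can still move both ways. We compute it up to constants, which yields a polyhedral formula for $\kappa$.
- We construct a barrier for which a gradient of order $\epsilon^\kappa$ certifies $\epsilon$-optimality, and we derive the upper bounds in Table 1.
- We prove that no penalty improves the exponent, either in the certificate or in the iteration count. These lower bounds hold for each feature set and each admissible transition kernel.

Our subject is the dependence on $\epsilon$. The constants can be exponential in the size of the problem. Related work and notation are in Sections A and B of the appendix.

## 2 Preliminaries

### 2.1 Reinforcement learning

Consider an MDP $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ with finite state and action spaces and $\gamma\in(0,1)$. Its initial distribution $\mu$ satisfies $\mu_{\min}=\min_s\mu(s)>0$. Write $J_r(\pi)$ for the expected discounted return and $A_r^\pi$ for the advantage function. Let
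$$\operatorname{gap}_r(\pi)=\max_{\pi'}J_r(\pi')-J_r(\pi).$$
The gap under another initial distribution $\rho$ is at most $\|\rho/\mu\|_\infty$ times this quantity.

### 2.2 Discounted state visitation

We use the unnormalized visitation measure
$$D^\pi(s)=\sum_{i\ge0}\gamma^i\Pr(s_i=s\mid\mu,\pi)\in\Big[\mu_{\min},\frac1{1-\gamma}\Big].$$
Thus $J_r(\pi)=\sum_{s,a}D^\pi(s)\pi(a|s)r(s,a)$.

### 2.3 Policy parameterization

The log-linear policy with parameter $\theta\in\mathbb R^d$ is $\pi_\theta(a|s)\propto\exp(\theta\cdot\phi(s,a))$. We write $\theta$ in place of $\pi_\theta$ in arguments. Without changing the policy class, we assume that $\sum_a\phi(s,a)=0$ for each $s$, that $\|\phi(s,a)\|\le1$, and that the features span $\mathbb R^d$.

Let $\bar\phi_s(\pi)=\sum_a\pi(a|s)\phi(s,a)$. Up to a factor $1-\gamma$, the Fisher matrix is
$$F(\theta)=\sum_{s,a}D^\theta(s)\pi_\theta(a|s)\,\big(\phi(s,a)-\bar\phi_s(\theta)\big)\big(\phi(s,a)-\bar\phi_s(\theta)\big)^\top .$$
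It is positive definite at every $\theta$, but not uniformly so.

Call a function of $(s,a)$ *affine* if it has the form $b(s)+u\cdot\phi(s,a)$.

**Assumption 2.1.** The reward is affine with $|r|\le1$, and $\mathbb P(s'|\cdot,\cdot)$ is affine for each $s'$.

This assumption is in force throughout. It covers linear contextual bandits, linear MDPs (Jin et al., 2020), and every finite MDP with tabular features.

For every affine reward $r$ and every $\theta$, there is then a unique $u\in\mathbb R^d$ with
$$A_r^\theta(s,a)=u\cdot(\phi(s,a)-\bar\phi_s(\theta)).\tag{1}$$
In other words, the compatible function approximation error is zero. The policy gradient theorem and the performance difference lemma become
$$\nabla J_r(\theta)=F(\theta)u,\qquad J_r(\pi)-J_r(\theta)=u\cdot y(\pi,\theta),\tag{2}$$
where $y(\pi,\theta)=\sum_sD^\pi(s)(\bar\phi_s(\pi)-\bar\phi_s(\theta))$.

## 3 Trajectory-based estimators

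For a trajectory $\tau$ of length $H$ and a function $f(s,a)$, the truncated GPOMDP estimator is
$$g_f(\tau|\theta)=\sum_{i<H}\gamma^if(s_i,a_i)\sum_{k\le i}\nabla\log\pi_\theta(a_k|s_k).$$
Our barrier involves the visitation measure, so we estimate
$$Z(\theta)=\big(\nabla J_r(\theta),\ (D^\theta(s))_s,\ (\nabla D^\theta(s))_s\big).$$
Writing $\mathbf 1_s$ for the indicator of state $s$, we use the statistic
$$z(\tau|\theta)=\Big(g_r(\tau|\theta),\ \big(\textstyle\sum_{i<H}\gamma^i\mathbf 1_s(s_i)\big)_s,\ (g_{\mathbf 1_s}(\tau|\theta))_s\Big).$$

### 3.1 Momentum-based estimation

We apply the STORM recursion (Cutkosky and Orabona, 2019; Huang et al., 2020) to $z$. Start from $\hat Z_0=0$, sample one trajectory $\tau_t$ from $\pi_{\theta_t}$, and set
$$\hat Z_t=\beta z(\tau_t|\theta_t)+(1-\beta)\big[\hat Z_{t-1}+z(\tau_t|\theta_t)-\omega_tz(\tau_t|\theta_{t-1})\big].\tag{3}$$
Here $\omega_t=\prod_{i<H}\pi_{\theta_{t-1}}(a_i|s_i)/\pi_{\theta_t}(a_i|s_i)$. The next lemma is a standard estimate, proved in Section D.

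**Lemma 3.1.** *Suppose that $\theta_t$ is determined by $\tau_1,\dots,\tau_{t-1}$, that $\|\theta_t-\theta_{t-1}\|\le\eta$, and that $\beta=\eta\le1/H$. With probability at least $1-p$, for all $t\le T$,*
$$\|\hat Z_t-Z(\theta_t)\|\le C\Big(e^{-\eta t}+H\sqrt{\eta\log(2T/p)}+H\gamma^H\Big).$$

## 4 Global convergence of penalized policy gradient

Constants $c,C>0$ depend only on $\phi$, $\mu$ and $\gamma$. Throughout, $\epsilon$ is smaller than such a constant. Section 4.1 gives the upper bounds, and Section 4.2 gives the lower bounds.

### 4.1 Log-linear parameterization with the facet barrier

#### 4.1.1 Preliminary tools

Choose one action in each state and add up the features. This gives a finite set and a full-dimensional polytope:
$$\Phi=\Big\{\sum_s\phi(s,a_s):(a_s)\in\mathcal A^{\mathcal S}\Big\},\qquad\mathcal K=\operatorname{conv}\Phi .$$

**Definition 4.1.** The *deficit* of $x\in\Phi$ at $\theta$ is $\max_{x'\in\Phi}\theta\cdot(x'-x)$. For $t\ge0$, the *cap* $C_t$ is the set of points of $\Phi$ with deficit at most $t$.

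Let $E_t$ be the linear space parallel to the affine hull of $C_t$. Let $G_t\supseteq E_t$ be the linear space parallel to the smallest face of $\mathcal K$ containing $C_t$, where $\mathcal K$ itself counts as a face. With $\sup\emptyset=0$, define
$$t_*(\theta)=\min\{t\ge 0:G_t=\mathbb R^d\},\qquad\Delta(\theta)=\sup\{t'-t:\ 0\le t\le t',\ G_t\not\subseteq E_{t'}\}.$$
The *cap exponent* of the features is
$$\kappa=1+\sup_{\theta\ne0}\frac{\Delta(\theta)}{t_*(\theta)}.$$

Informally, the policy samples the directions $E_t$ with probability about $e^{-t}$. Its mean feature has room of about $e^{-t}$ in the directions $G_t$. The exponent measures how far sampling lags behind the available room.

**Proposition 4.2.**

1. *$\kappa=1$ if and only if every cap has the same affine hull as some face of $\mathcal K$. This holds when $\Phi$ is the vertex set of a simple polytope, and in particular for tabular policies.*
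2. *Take one state and four actions whose features are the vertices of a triangle and an interior point with barycentric coordinates $(b_1,b_2,b_3)$. Then $\kappa=1/(1-\max_ib_i)$.*
3. *Take one state, actions $a\in\{0,\dots,K-1\}$, and features $(a,a^2,\dots,a^p)$, centered and scaled, with $p\le K-1$. Then $\kappa=1$ if $p=2$ or $p=K-1$. If $p\ge3$ is odd and $K\ge p+2$, then $\kappa\ge2^{p-1}$.*

The proof is in Section C.

Let $v_1,\dots,v_N$ be the inner unit normals of the facets of $\mathcal K$. They define the nonnegative affine costs
$$f_j(s,a)=v_j\cdot\phi(s,a)-\min_{a'}v_j\cdot\phi(s,a'),\qquad\bar f_j(s)=\sum_a\pi_\theta(a|s)f_j(s,a).$$
The point $q(\theta)=\sum_s\bar\phi_s(\theta)$ lies at distance $h_j(\theta)=\sum_s\bar f_j(s)$ from the $j$-th facet hyperplane. We call $h(\theta)=\min_jh_j(\theta)$ the *depth* of $\theta$. Define
$$X(\theta)=\{x:q(\theta)\pm x\in\mathcal K\}=\{x:|v_j\cdot x|\le h_j(\theta)\ \ \forall j\},$$
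$$\Lambda(\theta)=\max_{x\in X(\theta)}\|F(\theta)^{-1}x\|.$$
In convex geometry, $q(\theta)+X(\theta)$ is known as a Macbeath region.

**Lemma 4.3.** *For all $\theta$,*
$$t_*(\theta)\asymp\|\theta\|,\qquad h(\theta)\asymp e^{-t_*(\theta)},\qquad\Lambda(\theta)\asymp e^{\Delta(\theta)}.$$
*Moreover, $\kappa<\infty$ and $c\le\Lambda(\theta)\le Ch(\theta)^{1-\kappa}$. For every small $\zeta>0$, some $\theta$ has $h(\theta)\ge\zeta$ and $\Lambda(\theta)\ge c\zeta^{1-\kappa}$.*

Fisher non-degeneracy asks that $F^{-1}$ be bounded on the unit ball. By Lemma 4.3, $\kappa=1$ exactly when $F^{-1}$ is uniformly bounded on the shrinking sets $X(\theta)$. Tabular policies have this weaker property.

#### 4.1.2 Theoretical results

The *facet barrier* and the penalized objective are
$$B(\theta)=\sum_{j=1}^N\log J_{f_j}(\theta),\qquad\mathcal L=J_r+\lambda B,\qquad0<\lambda\le\tfrac12 .$$
The costs $f_j$ depend on the features alone. For tabular policies, $B=\sum_{s,a}\log(D^\theta(s)\pi_\theta(a|s))$ up to an additive constant. With one state, this is the usual log barrier. By Lemma D.2, $\mathcal L$ is $L$-smooth for a constant $L$.

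**Lemma 4.4.** *There is a constant $c_*>0$ such that $\|\nabla\mathcal L(\theta)\|\le c_*\lambda^\kappa$ implies $h(\theta)\ge c\lambda$ and $\operatorname{gap}_r(\theta)\le(N+1)\lambda$.*

The usual smoothness argument would turn this into $\tilde O(\epsilon^{-2\kappa})$ iterations. The sharp exponent comes from a bound on path length.

**Lemma 4.5.** *Let $\theta(\cdot)$ be a polygonal path, parameterized by arc length, that starts at depth at least $\lambda$. If $\dot\theta\cdot\nabla\mathcal L\ge\frac12\|\nabla\mathcal L\|>0$ on each segment, then the path has length at most $C\log(1/\lambda)$.*

The proof first confines the path to a ball of logarithmic radius, using a potential that stretches the return near the values of deterministic policies. It then bounds the length by a multiple of the radius.

**Theorem 4.6.** *Let $\lambda=c\epsilon/\log(1/\epsilon)$ for a small constant $c$. Run $\theta_{t+1}=\theta_t+\nabla\mathcal L(\theta_t)/(3L)$ from any $\theta_1$ with $h(\theta_1)\ge\epsilon$. Then $\operatorname{gap}_r(\theta_t)\le\epsilon$ for all*
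$$t\ge C\epsilon^{-\kappa}\log^{\kappa+1}(1/\epsilon).$$

For the sampled method, note that
$$\nabla\mathcal L=\nabla J_r+\lambda\sum_j\frac{\sum_s\big(\bar f_j(s)\nabla D^\theta(s)+D^\theta(s)\nabla\bar f_j(s)\big)}{\sum_sD^\theta(s)\bar f_j(s)}.\tag{4}$$
The only unknown quantities in (4) are the entries of $Z(\theta)$.

**Algorithm 1 (momentum-based PG with the facet barrier).**

1. **Inputs:** $\lambda,\delta,\eta,H,T_0$. Set $\theta_0=\theta_1=0$ and $\beta=\eta$.
2. For $t=1,2,\dots$:
   - Sample one trajectory and compute $\hat Z_t$ by (3).
   - Obtain $g_t$ by substituting $\hat Z_t$ into (4), with each estimate of $D^\theta(s)$ clipped below at $\mu_{\min}$.
   - If $t<T_0$, set $\theta_{t+1}=\theta_t$.
   - Otherwise, **return** $\theta_t$ if $\|g_t\|\le0.9\delta$, and set $\theta_{t+1}=\theta_t+\eta g_t/\|g_t\|$ if not.

**Theorem 4.7.** *Let $p\in(0,1)$, $\lambda=\epsilon/(N+1)$ and $\delta=c_*\lambda^\kappa$. For suitable constants, set*
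$$H=\lceil C\log(1/\epsilon)\rceil,\qquad\eta=\frac{c\delta^2}{H^2\log(1/(\epsilon p))},\qquad T_0=\lceil C\eta^{-1}\log(1/\epsilon)\rceil .$$
*With probability at least $1-p$, Algorithm 1 returns an $\epsilon$-optimal policy after $O\big(\epsilon^{-2\kappa}\log^3(1/\epsilon)\log(1/(\epsilon p))\big)$ trajectories.*

**Remark.** Theorem 4.7 extends the soft-max guarantee of Ding et al. (2022) to log-linear policies. It has no error floor and makes no assumption on the importance weights. When $\kappa=1$, its dependence on $\epsilon$ is $\tilde O(\epsilon^{-2})$, against their $\tilde O(\epsilon^{-4.5})$. The barrier is different, and our constants are larger.

The proofs of Lemmas 4.3–4.5 and of both theorems are in Section E.

### 4.2 Log-linear parameterization with an arbitrary penalty

#### 4.2.1 Preliminary tools

A *penalty* is a function $R:\mathbb R^d\to\mathbb R$. It may depend on the features, the transition kernel, $\mu$, $\gamma$ and $\epsilon$. It may not depend on the reward or on the initial parameter. Examples are discounted entropy, weight decay, log barriers, and divergences from a fixed reference policy.

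The lower bounds use only the rewards $r_w=w\cdot\phi$ with $\|w\|\le1$. We abbreviate the subscript $r_w$ to $w$. Then
$$J_w(\pi)=w\cdot m(\pi),\qquad m(\pi)=\sum_sD^\pi(s)\bar\phi_s(\pi).$$
Let $\mathcal M$ be the set of values of $m$ over all policies. It is a polytope, being a linear image of the occupancy polytope.

**Lemma 4.8.** *The map $\theta\mapsto m(\theta)$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $\mathcal M$. Its Jacobian is $U_\theta^\top F(\theta)$ for an invertible matrix $U_\theta$. Moreover:*

1. *$\operatorname{dist}(m(\theta),\partial\mathcal M)\asymp h(\theta)$.*
2. *$m(\theta)\pm\mu_{\min}U_\theta^\top x\in\mathcal M$ for every $x\in X(\theta)$.*
3. *If $\|\theta'-\theta\|\le1$, then $\|(U_\theta^\top F(\theta))^{-1}(m(\theta')-m(\theta))\|\le C\|\theta'-\theta\|$.*

**Definition 4.9.** A *$T$-step ascent method* with penalty $R$ and constant $\nu>0$ maps $(\theta_1,w)$ to iterates $\theta_2,\dots,\theta_{T+1}$. Its output $\theta_{T+1}$ must be continuous in $w$, and
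$$(J_w+R)(\theta_{T+1})-(J_w+R)(\theta_1)\ge\nu\sum_{t=1}^T\|\theta_{t+1}-\theta_t\|^2.\tag{5}$$

#### 4.2.2 Theoretical results

First, the tolerance in Lemma 4.4 is optimal up to a constant.

**Theorem 4.10.** *Let $R$ be a $C^1$ penalty that is bounded above, and let $\delta>0$. Suppose that, for all $\|w\|\le1$ and all $\theta$,*
$$\|\nabla(J_w+R)(\theta)\|\le\delta\quad\Longrightarrow\quad\operatorname{gap}_w(\theta)\le\epsilon .$$
*Then $\delta\le C\epsilon^\kappa$.*

A bad point with a small gradient might be left quickly, so this does not yet bound the running time. Our main theorem does.

**Theorem 4.11.** *Let $R$ be any penalty. Suppose that a $T$-step ascent method satisfies $\operatorname{gap}_w(\theta_{T+1})\le\epsilon$ for all $\|w\|\le1$ and all $\theta_1$ with $h(\theta_1)\ge\epsilon$. Then*
$$T\ge c\,\nu\,\epsilon^{-\kappa}.$$
*In particular, suppose that $J_w+R$ is $L_R$-smooth for all $\|w\|\le1$. Then this guarantee requires $T\ge c\epsilon^{-\kappa}$ for:*

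- *gradient ascent with any step-size schedule $0<\eta_t\le1/L_R$;*
- *the heavy-ball method, started at rest, with momentum $\alpha\in[0,1)$ and step size $0<\eta\le(1-\alpha)/L_R$.*

The proof uses a round trip. By Brouwer's theorem, a successful method can be steered from any deep policy to any other by a suitable reward. We steer it from $\theta$ to $\theta'$ with one reward and back with another. Adding the two ascent inequalities cancels the penalty. For well-chosen endpoints at distance of order one or more, what remains is $O(\epsilon^\kappa)$. Section F gives the details.

**Remark.** Theorems 4.6 and 4.11 use the same initial points and the same output criterion. The iteration complexity of PG with the best penalty is therefore $\tilde\Theta(\epsilon^{-\kappa})$. For example, on a five-armed bandit it is $\tilde\Theta(\epsilon^{-1})$ with quadratic or tabular logits, and $\Omega(\epsilon^{-4})$ with cubic logits.

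## 5 Conclusion

A penalty can compensate for a degenerate Fisher matrix to the extent that the degeneracy is matched by closeness to the boundary of the feature polytope. The cap exponent measures the mismatch. It determines both the best stationarity certificate and the iteration complexity, and the facet barrier attains both.

Several questions remain. We have not shown that the sampled exponent $2\kappa$ is tight. Theorem 4.11 takes the worst case over initial parameters, which have norm $O(\log(1/\epsilon))$, and makes no claim about one prescribed start. It also does not cover methods that violate (5), such as natural or normalized gradient steps. Finally, $\mathcal K$ can have very many facets, and a cheaper barrier with the same exponent would be useful.

## References

- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*.
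- Barakat, Fatkhullin and He (2023). Reinforcement learning with general utilities: simpler variance reduction and large state-action space. *ICML*.
- Ben-Tal and Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*
- Chen, Šiška and Szpruch (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
- Cutkosky and Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- D'Acunto and Kurdyka (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.*
- Ding, Zhang and Lavaei (2022). On the global optimum convergence of momentum-based policy gradient. *AISTATS*. arXiv:2110.10116.
- Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.*
- Fatkhullin, Barakat, Kireeva and He (2023). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*.
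- Huang, Gao, Pei and Huang (2020). Momentum-based policy gradient methods. *ICML*.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kumar et al. (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.
- Labbi, Tiapkin, Mangold and Moulines (2026). Beyond softmax and entropy: convergence rates of policy gradients with f-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604.
- Li, Wei, Chi, Gu and Chen (2021). Softmax policy gradient methods can take exponential time to converge. *COLT*.
- Lin et al. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.
- Liu, Zhang, Başar and Yin (2020). An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*.
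- Mei, Xiao, Szepesvári and Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Mei et al. (2023). Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*.
- Naskar et al. (2026). Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297.
- van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*
- Yuan, Du, Gower, Lazaric and Xiao (2023). Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*.
- Zhang, Kim, O'Donoghue and Boyd (2021). Sample efficient reinforcement learning with REINFORCE. *AAAI*.

# Supplementary Materials

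## A Related work

**Penalized and momentum-based PG.** Table 1 lists the closest results for the tabular log barrier. Without a penalty, Mei et al. (2020) prove a $\Theta(1/t)$ rate whose constant involves the smallest probability of an optimal action along the run. Li et al. (2021) show that convergence can take exponential time. Kumar et al. (2026) use the inequality of Mei et al. to analyze a tabular actor-critic method with momentum. Labbi et al. (2026) obtain polynomial rates by changing the tabular link function and the regularizer together.

For Fisher-non-degenerate policies (Liu et al., 2020), Fatkhullin et al. (2023) reach $\tilde O(\epsilon^{-2})$ trajectories, up to an error floor, with normalized variance-reduced steps. We borrow normalization from this line of work. Its use to bound importance weights appears in Barakat et al. (2023).

**Log-linear policies.** Mei et al. (2023) and Lin et al. (2025) give ordering conditions under which unpenalized PG converges in bandits. The latter also show that it can fail with zero approximation error. Chen et al. (2026) prove linear convergence of the entropy-regularized flow, with an initialization-dependent constant obtained from a lower bound on the Fisher matrix along the flow. Their feature conditions exclude finite action sets. None of these works optimizes over penalties. Natural-gradient methods (Yuan et al., 2023; Naskar et al., 2026) change the update direction, and our lower bound does not apply to them.

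**Borrowed tools.** Lemma D.1 is the classical boundedness of weighted least squares solutions (Ben-Tal and Teboulle, 1990). The term $N\lambda$ in Lemma 4.4 is the duality gap familiar from interior-point methods. The second half of the proof of Lemma 4.5 is the talweg argument of D'Acunto and Kurdyka (2021). Naskar et al. (2026) also use Ekeland's principle, to prove the limitation quoted in Section 1.

## B Notation

Norms are Euclidean unless marked otherwise. The constants $c,C>0$ may change from line to line. They depend only on $(\phi,\mu,\gamma)$, and hence possibly on $|\mathcal S|$, $|\mathcal A|$ and $d$. We write $x\asymp y$ for $cy\le x\le Cy$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A tilde on $O$ or $\Theta$ hides logarithmic factors. We omit the argument $\theta$ when it is fixed.

## C Discussion of the cap exponent

*Proof of Proposition 4.2.*

(1) If $E_t=G_t$ for all $\theta$ and $t$, then $\Delta\equiv0$. If $E_t\ne G_t$ for some $\theta$ and $t$, then $\Delta(\theta)>0$, because the cap is unchanged when $t$ increases slightly.

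Now let $\Phi$ be the vertex set of a simple polytope. Order the vertices by decreasing value of a small generic perturbation of $\theta$. Every cap is an initial segment, and every vertex but the first has an earlier neighbor.

Suppose that an initial segment has the same affine hull as a face. The next vertex either lies in that face or is joined to it by an edge. In the second case, simplicity implies that the face and the edge lie in a face of one higher dimension. The claim follows by induction. For tabular features, $\Phi$ is the vertex set of a product of simplices, which is simple.

(2) Label the vertices so that their deficits are $0=k_1\le k_2\le k_3$. The interior point has deficit $k=b_2k_2+b_3k_3\in(0,k_3)$, so $t_*=k$. If $k\ge k_2$, every cap spans a face and $\Delta=0$. If $k<k_2$, then $\Delta=k_2-k$ and
$$1+\frac{\Delta}{t_*}=\frac{k_2}{k}\le\frac1{1-b_1}.$$
Equality holds when $k_2=k_3$. Maximizing over the choice of the first vertex gives the formula.

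(3) For $p=2$ the features are the vertices of a polygon, and for $p=K-1$ they are the vertices of a simplex. Part (1) applies to both.

Let $p\ge3$ be odd and $K\ge p+2$. Let $f$ be the polynomial of degree at most $p-1$ that equals $1$ at the odd points of $\{1,\dots,p\}$ and $0$ at the even ones. Its $p$-th finite difference vanishes, and it is symmetric about $(p+1)/2$. Hence
$$f(0)=f(p+1)=\sum_{k\text{ odd}}\binom pk=2^{p-1}.$$
All $p-1$ roots of $f-\frac12$ lie in $(1,p)$, so $f$ is increasing to the right of $p$.

Choose $\theta$ whose logits are $-f$, up to a constant. The deficits are then $f(a)$, and for $1\le t<2^{p-1}$ the cap consists of the actions $1,\dots,p$. Their affine hull is the hyperplane defined by the polynomial $\prod_{k=1}^p(a-k)$. This polynomial has opposite signs at $0$ and $p+1$, so the cap lies in no facet. Thus $t_*\le1$ and $\Delta\ge2^{p-1}-1$. ∎

## D Supporting results

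**Lemma D.1.** *For all $\theta,s,a$, we have $\|F^{-1}(\phi(s,a)-\bar\phi_s)\|\le C/\pi_\theta(a|s)$.*

*Proof.* Fit the indicator of $(s,a)$ by a function $b(s')+u\cdot\phi(s',a')$, using least squares with weights $D^\theta(s')\pi_\theta(a'|s')$. The design matrix has full column rank, since the features are centered and span $\mathbb R^d$. Eliminating $b$ from the normal equations gives
$$u=D^\theta(s)\pi_\theta(a|s)\,F^{-1}(\phi(s,a)-\bar\phi_s).$$
By Cramer's rule and the Cauchy–Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems. These finitely many solutions do not depend on the weights. So $\|u\|\le C$, and $D^\theta(s)\ge\mu_{\min}$ finishes the proof. ∎

**Lemma D.2.** *The gradients and Hessians of $J_r$ and $B$ are bounded by $C$. Also $B\le C$ and*
$$N\log h(\theta)-C\le B(\theta)\le\log h(\theta)+C.$$

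*Proof.* The vector $D^\pi=(I-\gamma\mathbb P_\pi^\top)^{-1}\mu$ has bounded first and second derivatives in $\pi$. The functions $\pi_\theta$ and $\log\pi_\theta$ have bounded first and second derivatives in $\theta$. This handles $J_r$.

Since $D^\theta\ge\mu_{\min}$, each $\log(D^\theta(s)\pi_\theta(a|s))$ also has bounded first and second derivatives. Each $\log J_{f_j}$ is a log-sum-exp of such functions, so it has the same property. The inequalities follow from $J_{f_j}\asymp h_j$ and $h\le h_j\le C$. ∎

*Proof of Lemma 3.1.* The statistic $z$ is bounded and Lipschitz in $\theta$, uniformly in $H$. Its mean $Z^H(\theta)$ satisfies
$$\|Z^H-Z\|\le C\sum_{i\ge H}(i+1)\gamma^i\le CH\gamma^H.$$
Put $e_t=\hat Z_t-Z^H(\theta_t)$. Then $e_t=(1-\beta)e_{t-1}+\xi_t$, where $\xi_t$ is the vector
$$\beta z(\tau_t|\theta_t)+(1-\beta)\big[z(\tau_t|\theta_t)-\omega_tz(\tau_t|\theta_{t-1})\big]$$
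minus its conditional mean.

Since $|\log\omega_t|\le2H\eta\le2$, we have $\|\xi_t\|\le CH\eta$. Also $\sum_{k\ge0}(1-\beta)^{2k}\le1/\eta$. Apply the Azuma–Hoeffding inequality to each coordinate of $\sum_{k\le t}(1-\beta)^{t-k}\xi_k$, and take a union bound over coordinates and over $t\le T$. The remaining term $(1-\beta)^te_0$ has norm at most $Ce^{-\eta t}$. ∎

We also use three published results.

**Fact D.3** (Ekeland, 1974). *If $\Psi:\mathbb R^d\to\mathbb R$ is continuous and bounded above, then for each $\zeta>0$ there is $\hat\theta$ with $\Psi(\theta)\le\Psi(\hat\theta)+\zeta\|\theta-\hat\theta\|$ for all $\theta$.*

**Fact D.4** (a form of Brouwer's theorem). *A continuous map $V$ from the closed unit ball of $\mathbb R^d$ to $\mathbb R^d$ has a zero if $w\cdot V(w)>0$ on the unit sphere.*

**Fact D.5** (Wilkie, 1996; van den Dries, 1998, Chapters 3, 6 and 7). *The real field with exponentiation is o-minimal. Consequently:*

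- *Every definable family of nonempty sets has a definable selection.*
- *For every definable family of curves on intervals there is an integer $n_0$ with the following property. After finitely many points are removed, each domain splits into at most $n_0$ open intervals on which the curve is $C^1$ and each coordinate is monotone.*

## E Proofs of results in Section 4.1

### E.1 Proof of Lemma 4.3

**Size of $t_*$ and $\Delta$.** All deficits are at most $\operatorname{diam}(\mathcal K)\|\theta\|$, so $t_*,\Delta\le C\|\theta\|$. The centroid of $C_{t_*}$ lies on no facet, and it is one of finitely many points. So the ball of radius $c$ around it lies in $\mathcal K$. The average deficit over $C_{t_*}$ is therefore at least $c\|\theta\|$. Hence $t_*\ge c\|\theta\|$ and $\kappa<\infty$.

**Depth.** The point $q(\theta)$ is the mean of $\sum_s\phi(s,a_s)$ when the actions $a_s\sim\pi_\theta(\cdot|s)$ are independent. Under this distribution, a point of $\Phi$ with deficit $t$ has probability $\asymp e^{-t}$. Let $t_j$ be the smallest deficit of a point of $\Phi$ off facet $j$. Then
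$$h_j\asymp e^{-t_j},\qquad G_t=\{x:v_j\cdot x=0\text{ whenever }t_j>t\}.\tag{6}$$
The second identity holds because $C_t$ lies in facet $j$ exactly when $t<t_j$. It follows that $t_*=\max_jt_j$ and $h\asymp e^{-t_*}$.

**Two estimates for $F$.** From now on let $a_s$ maximize $\theta\cdot\phi(s,\cdot)$, and put $k(s,a)=\theta\cdot(\phi(s,a_s)-\phi(s,a))$. Then $\pi_\theta(a|s)\asymp e^{-k(s,a)}$. Deficits add over states, so
$$E_t=\operatorname{span}\{\phi(s,a)-\phi(s,a_s):k(s,a)\le t\}.$$
By Lemma D.1, $F^{-1}$ maps each of these generators to a vector of norm at most $Ce^t$. Only finitely many generating sets occur. Hence
$$\|F^{-1}x\|\le Ce^t\|x\|\qquad(x\in E_t).\tag{7}$$
Next, for any vector $n$,
$$Fn=\sum_{s,a}D^\theta(s)\pi_\theta(a|s)\,\big[n\cdot(\phi(s,a)-\phi(s,a_s))\big]\,(\phi(s,a)-\bar\phi_s).$$
If $n\perp E_t$, the terms with $k(s,a)\le t$ vanish. Therefore
$$\|Fn\|\le Ce^{-t}\|n\|\qquad(n\perp E_t).\tag{8}$$

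**Upper bound on $\Lambda$.** Go through the facets in order of decreasing $t_j$, keeping a normal whenever it is independent of those already kept. This gives a basis $v_{j_1},\dots,v_{j_d}$. Its dual basis $x_1,\dots,x_d$ is one of finitely many, so $\|x_i\|\le C$.

Every $v_j$ with $t_j>t_{j_i}$ lies in the span of $v_{j_1},\dots,v_{j_{i-1}}$. By (6), $x_i\in G_{t_{j_i}}$. By the definition of $\Delta$, it follows that $x_i\in E_{t_{j_i}+\Delta+1}$.

For $x\in X(\theta)$, write $x=\sum_i(v_{j_i}\cdot x)x_i$. Then (6) and (7) give
$$\|F^{-1}x\|\le C\sum_ie^{-t_{j_i}}e^{t_{j_i}+\Delta+1}\le Ce^\Delta .$$

**Lower bound on $\Lambda$.** Suppose that $G_t\not\subseteq E_{t'}$. Only finitely many such pairs of subspaces occur, so there are unit vectors $x\in G_t$ and $n\perp E_{t'}$ with $n\cdot x\ge c$. By (6), $ce^{-t}x\in X(\theta)$. Using (8),
$$c\le n\cdot x=(Fn)\cdot(F^{-1}x)\le Ce^{-t'}e^t\Lambda .$$
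Thus $\Lambda\ge ce^\Delta$ whenever $\Delta>0$.

To cover $\Delta=0$, choose $j$ with $h_j=h$. Then $hv_j\in X(\theta)$. Moreover,
$$Fv_j=\sum_{s,a}D^\theta(s)\pi_\theta(a|s)f_j(s,a)(\phi(s,a)-\bar\phi_s)$$
has norm at most $Ch$. So $h=(Fv_j)\cdot F^{-1}(hv_j)\le Ch\Lambda$, which gives $\Lambda\ge c$.

**Consequences.** Since $\Delta\le(\kappa-1)t_*$, we get $\Lambda\le Ch^{1-\kappa}$.

For the last claim, fix $c_1$ with $h\ge c_1e^{-t_*}$ and put $t=\log(c_1/\zeta)>0$. Choose $\theta\neq0$ with $\Delta/t_*\ge\kappa-1-1/t$. Both $\Delta$ and $t_*$ are positively homogeneous, so we may rescale $\theta$ to have $t_*=t$. Then $h\ge\zeta$ and $\Lambda\ge ce^{(\kappa-1)t-1}\ge c\zeta^{1-\kappa}$. ∎

### E.2 Proof of Lemma 4.4

Put $g=\nabla\mathcal L(\theta)$.

**Depth.** Fix $j$, and let $\partial$ denote the derivative in the direction $v_j$. Then
$$\partial\pi_\theta(a|s)=\pi_\theta(a|s)\big(f_j(s,a)-\bar f_j(s)\big).$$
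Hence $\sum_{s,a}|\partial\pi_\theta(a|s)|\le2h_j$, and so $|\partial D^\theta(s)|$ and $|\partial J_r|$ are at most $Ch_j$. Using $D^\theta\ge\mu_{\min}$ and $\bar f_j(s)\le h_j$, we obtain for every $i$
$$\partial J_{f_i}\ge\sum_{s,a}D^\theta(s)\pi_\theta(a|s)f_i(s,a)f_j(s,a)-Ch_jJ_{f_i}.$$
The sum is nonnegative. For $i=j$ it is at least $\sigma J_{f_j}$, where $\sigma$ is the smallest positive value taken by any of the costs. Therefore
$$\|g\|\ge v_j\cdot g\ge\lambda\sigma-Ch_j.$$
If $c_*\le\sigma/2$, this gives $h\ge c\lambda$, with $c$ independent of $c_*$. Lemma 4.3 then gives $\Lambda\le C\lambda^{1-\kappa}$. For small enough $c_*$, we conclude that
$$\|g\|\Lambda\le(1-\gamma)\lambda.\tag{9}$$

**Gap.** With $\theta$ fixed, consider the affine reward $\tilde r=r+\lambda\sum_jf_j/J_{f_j}(\theta)$. Its policy gradient at $\theta$ is $g$, so its advantage parameter in (1) is $F^{-1}g$.

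Let $\pi^*$ be optimal for $r$. Put $p_j=J_{f_j}(\pi^*)/J_{f_j}(\theta)\ge0$ and $y=y(\pi^*,\theta)$. Applying (2) to $\tilde r$ gives
$$\operatorname{gap}_r(\theta)+\lambda\sum_j(p_j-1)=g\cdot F^{-1}y.$$
For each facet,
$$|v_j\cdot y|=\Big|J_{f_j}(\pi^*)-\sum_sD^{\pi^*}(s)\bar f_j(s)\Big|\le\frac{(1+p_j)h_j}{1-\gamma}.$$
So $y$ belongs to $X(\theta)$ dilated by the factor $(1+\sum_jp_j)/(1-\gamma)$. By (9),
$$g\cdot F^{-1}y\le\lambda\Big(1+\sum_jp_j\Big).$$
The terms $p_j$ cancel, leaving $\operatorname{gap}_r(\theta)\le(N+1)\lambda$. ∎

### E.3 Proof of Lemma 4.5

Write $J=J_r$.

**Radius.** Let $\mathcal V$ be the set of returns of deterministic policies. Let $\hat\pi$ play a most likely action of $\pi_\theta$ in every state. These actions have probability at least $1/|\mathcal A|$, so Lemma D.1 gives $\|F^{-1}y(\hat\pi,\theta)\|\le C_1$ for a constant $C_1$. By (2),
$$\operatorname{dist}(J(\theta),\mathcal V)\le|J(\hat\pi)-J(\theta)|\le C_1\|\nabla J(\theta)\|.\tag{10}$$

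Let the constant $b>0$ bound $\|\nabla B\|$, and let $\psi$ satisfy
$$\psi'(x)=\frac1{\max\{\lambda,\ \operatorname{dist}(x,\mathcal V)/(8bC_1)\}}.$$
The range of $J$ is bounded and $|\mathcal V|\le|\mathcal A|^{|\mathcal S|}$. So $\psi$ varies by at most $C\log(1/\lambda)$ over that range.

We claim that $\psi(J)+B$ is nondecreasing along the path. Where $\psi'(J)=1/\lambda$, its derivative is $\dot\theta\cdot\nabla\mathcal L/\lambda\ge0$. Elsewhere, (10) gives $\|\nabla J\|\ge8b/\psi'(J)\ge8b\lambda$. Then
$$\dot\theta\cdot\nabla J\ge\tfrac12\big(\|\nabla J\|-\lambda b\big)-\lambda b\ge\tfrac14\|\nabla J\|,$$
so the derivative is at least $2b-b>0$. This proves the claim.

By Lemma D.2, $B\ge-C\log(1/\lambda)$ at the start. By the claim, such a bound holds on the whole path. Lemmas D.2 and 4.3 also give $B(\theta)\le C-c\|\theta\|$. The path therefore stays in the closed ball of radius $\varrho=C\log(1/\lambda)$ about the origin.

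**Length.** Let $I$ be the interval of values of $\mathcal L$ on this ball. For $x\in I$, define
$$\chi(x)=\min\{\|\nabla\mathcal L(\theta)\|:\ \|\theta\|\le\varrho,\ \mathcal L(\theta)=x\}.$$
The function $\mathcal L$ is built from arithmetic operations, exponentials and logarithms. By Fact D.5, we can select a minimizer $\vartheta(x)$ that is definable jointly in $(x,\varrho,\lambda,r,\mathbb P)$. The same fact gives
$$\int_I\|\vartheta'(x)\|\,dx\le2\varrho\,d\,n_0,$$
with $n_0$ independent of $(\varrho,\lambda,r,\mathbb P)$.

Differentiating $\mathcal L(\vartheta(x))=x$ gives $1\le\chi(x)\|\vartheta'(x)\|$ for all but finitely many $x$. Along our path, $\mathcal L$ increases strictly, at rate at least $\chi(\mathcal L)/2$. The length of the path is therefore at most
$$2\int_I\frac{dx}{\chi(x)}\le4\varrho\,d\,n_0.\qquad∎$$

### E.4 Proof of Theorem 4.6

We first record an elementary observation. Suppose that a segment has direction $g\ne0$ and that
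$$\|\nabla\mathcal L-g\|\le\|g\|/3\quad\text{on the segment}.\tag{11}$$
Then $(g/\|g\|)\cdot\nabla\mathcal L\ge\frac23\|g\|\ge\frac12\|\nabla\mathcal L\|>0$, which is the hypothesis of Lemma 4.5.

Each nonzero gradient step with step size $1/(3L)$ satisfies (11). Also $h(\theta_1)\ge\epsilon\ge\lambda$. While $\|\nabla\mathcal L(\theta_t)\|>c_*\lambda^\kappa$, each step has length at least $c_*\lambda^\kappa/(3L)$. By Lemma 4.5, some $t_0\le C\lambda^{-\kappa}\log(1/\lambda)$ therefore has $\|\nabla\mathcal L(\theta_{t_0})\|\le c_*\lambda^\kappa$.

By Lemmas 4.4 and D.2, $\operatorname{gap}_r(\theta_{t_0})\le(N+1)\lambda$ and $B(\theta_{t_0})\ge-C\log(1/\lambda)$. The sequence $\mathcal L(\theta_t)$ is nondecreasing and $B\le C$. So, for all $t\ge t_0$,
$$\operatorname{gap}_r(\theta_t)\le\operatorname{gap}_r(\theta_{t_0})+\lambda\big(B(\theta_t)-B(\theta_{t_0})\big)\le C\lambda\log(1/\lambda)\le\epsilon.\qquad∎$$

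### E.5 Proof of Theorem 4.7

Divide the numerator and denominator of the $j$-th fraction in (4) by $h_j$. The weights $\bar f_j(s)/h_j$ sum to one, and $\|\nabla\bar f_j(s)\|\le2\bar f_j(s)$. The true numerator is then bounded, and both the true and the estimated denominators are at least $\mu_{\min}$. Clipping does not increase the estimation error. Hence
$$\|g_t-\nabla\mathcal L(\theta_t)\|\le C\|\hat Z_t-Z(\theta_t)\|.$$

Let $\ell=C\log(1/\lambda)$ be the bound in Lemma 4.5, and put $T=T_0+\lceil\ell/\eta\rceil+1$. For the analysis, continue (3) with $\theta_t$ frozen after the algorithm returns. By Lemma 3.1 and the choice of parameters, with probability at least $1-p$,
$$\|g_t-\nabla\mathcal L(\theta_t)\|\le\delta/10\qquad(T_0\le t\le T).$$
Work on this event.

If the algorithm moves at time $t$, then $\|g_t\|>0.9\delta$. On that step,
$$\|\nabla\mathcal L-g_t\|\le\delta/10+L\eta\le0.3\delta,$$
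so (11) holds. Each move has length $\eta$, and $h(0)\ge\lambda$ for small $\epsilon$. By Lemma 4.5 there are at most $\ell/\eta$ moves, so the algorithm returns by time $T$.

The returned point has $\|\nabla\mathcal L\|\le\delta$, and Lemma 4.4 shows that it is $\epsilon$-optimal. Finally, $T=O(\eta^{-1}\log(1/\epsilon))$ is the stated bound. ∎

## F Proofs of results in Section 4.2

### F.1 Proof of Lemma 4.8

The advantage parameter of $r_w$ at $\theta$ is linear in $w$. Write it as $U_\theta w$.

We first show that $\|U_\theta w\|\asymp\|w\|$. In (1), we have $\|A_r^\theta\|_\infty\asymp\|u\|$, because differences of features within states span $\mathbb R^d$. This gives $\|U_\theta w\|\le C\|w\|$. Conversely, $A_w^\theta$ differs from $r_w$ by potential-based shaping. Used as a reward, it therefore has the same advantage functions as $r_w$. Under the uniform policy, that advantage function is $w\cdot\phi$, since the features are centered. Hence $\|w\|\le C\|A_w^\theta\|_\infty\le C\|U_\theta w\|$.

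By (2), the Jacobian of $m$ is $U_\theta^\top F$, and
$$m(\pi)-m(\theta)=U_\theta^\top y(\pi,\theta).\tag{12}$$
So $m$ is a local diffeomorphism, and its image lies in the interior of $\mathcal M$.

Next put
$$\Gamma(w)=\sum_s\max_aA_w^\theta(s,a)=\max_{x\in\mathcal K}\,(U_\theta w)\cdot(x-q(\theta)).$$
Applying (2) to a greedy policy and to an optimal policy gives
$$\mu_{\min}\Gamma(w)\le\operatorname{gap}_w(\theta)\le\frac{\Gamma(w)}{1-\gamma}.\tag{13}$$
As a function of $w\in\mathbb R^d$, the gap is the support function of $\mathcal M-m(\theta)$.

1. The minimum of this support function over $\|w\|=1$ is $\operatorname{dist}(m(\theta),\partial\mathcal M)$. The corresponding minimum of $\Gamma$ is $\asymp h(\theta)$. Now apply (13).
2. For $x\in X(\theta)$, (13) gives $\operatorname{gap}_w(\theta)\ge\mu_{\min}|w\cdot U_\theta^\top x|$ for all $w$. This is the claimed inclusion.
3. By (12), the vector in question is
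$$\sum_{s,a}D^{\theta'}(s)\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)F^{-1}(\phi(s,a)-\bar\phi_s(\theta)).$$
By Lemma D.1, its norm is at most $C\sum_{s,a}|\pi_{\theta'}(a|s)/\pi_\theta(a|s)-1|\le C\|\theta'-\theta\|$.

Finally, $h(\theta)\to0$ as $\|\theta\|\to\infty$. By item 1, $m$ is proper as a map into the interior of $\mathcal M$. A proper local diffeomorphism between connected manifolds is a covering map. The target is convex, so $m$ is a diffeomorphism. ∎

### F.2 Proof of Theorem 4.10

By Lemmas 4.3 and 4.8, there is $\theta_0$ with $\Lambda(\theta_0)\ge c\epsilon^{1-\kappa}$ and $\operatorname{dist}(m(\theta_0),\partial\mathcal M)\ge2\epsilon$. The second property means that
$$\operatorname{gap}_w(\theta_0)\ge2\epsilon\|w\|\quad\text{for all }w.\tag{14}$$
Write $U=U_{\theta_0}$ and $F=F(\theta_0)$.

**The point $\theta_0$ is stationary for some reward.** Apply Fact D.3 to
$$\Psi(\theta)=R(\theta)-\|m(\theta)-m(\theta_0)\|$$
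with $0<\zeta\le\delta$. Suppose that the resulting point $\hat\theta$ differs from $\theta_0$. Let $w$ be the unit vector along $m(\theta_0)-m(\hat\theta)$. Then $\nabla\Psi(\hat\theta)=\nabla(J_w+R)(\hat\theta)$ has norm at most $\delta$, so $\operatorname{gap}_w(\hat\theta)\le\epsilon$. But $\operatorname{gap}_w(\hat\theta)\ge\operatorname{gap}_w(\theta_0)\ge2\epsilon$, a contradiction.

So $\hat\theta=\theta_0$ for every such $\zeta$. Letting $\zeta\to0$ gives
$$R(\theta)-R(\theta_0)\le\|m(\theta)-m(\theta_0)\|\quad\text{for all }\theta.$$
Hence $\nabla R(\theta_0)\cdot x\le\|U^\top Fx\|$ for all $x$. It follows that $w_0=-(FU)^{-1}\nabla R(\theta_0)$ has norm at most one.

**Perturbing the reward.** For $\|g\|\le\delta$, put $w_g=w_0+(FU)^{-1}g$. Then $\nabla(J_{w_g}+R)(\theta_0)=g$. Whenever $\|w_g\|\le1$, the hypothesis and (14) force $\|w_g\|\le\frac12$. The vectors $w_g$ form a connected set containing $w_0$. So all of them have norm at most $\frac12$, and all satisfy $\operatorname{gap}_{w_g}(\theta_0)\le\epsilon$.

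By Lemma 4.8(2), $|w_g\cdot U^\top x|\le\epsilon/\mu_{\min}$ for every $x\in X(\theta_0)$. Comparing $g$ with $-g$ gives $|g\cdot F^{-1}x|\le\epsilon/\mu_{\min}$. Maximizing over $g$ and $x$ yields $\delta\Lambda(\theta_0)\le\epsilon/\mu_{\min}$, and so $\delta\le C\epsilon^\kappa$. ∎

### F.3 Proof of Theorem 4.11

Call $\theta$ *deep* if $h(\theta)\ge\epsilon$ and $\operatorname{dist}(m(\theta),\partial\mathcal M)\ge2\epsilon$.

**Step 1: steering.** Let $\theta$ and $\theta'$ be deep. Start the method at $\theta$, and put $V(w)=m(\theta_{T+1})-m(\theta')$. This map is continuous on the unit ball. For $\|w\|=1$,
$$w\cdot V(w)=\operatorname{gap}_w(\theta')-\operatorname{gap}_w(\theta_{T+1})\ge2\epsilon-\epsilon>0.$$
By Fact D.4, $V$ has a zero. Since $m$ is injective, some reward with $\|w\|\le1$ takes the method from $\theta$ exactly to $\theta'$.

**Step 2: the endpoints.** Let $C_2$ be a large constant. By Lemma 4.3, choose $\theta$ with $h(\theta)\ge C_2\epsilon$ and $\Lambda=\Lambda(\theta)\ge c\epsilon^{1-\kappa}$. Let $x\in X(\theta)$ attain $\Lambda$, and put $y=\mu_{\min}U_\theta^\top x$. By Lemma 4.8(2), $m(\theta)\pm y\in\mathcal M$.

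Since $\Lambda$ is bounded below, there is a constant $c_0>0$ such that $\zeta=c_0/\Lambda\le\frac12$. The point
$$m(\theta)+\zeta y=(1-\zeta)m(\theta)+\zeta(m(\theta)+y)$$
is at least half as far from $\partial\mathcal M$ as $m(\theta)$ is. So it equals $m(\theta')$ for some $\theta'$. By Lemma 4.8(1), both $\theta$ and $\theta'$ are deep when $C_2$ is large enough.

We also have
$$\|(U_\theta^\top F(\theta))^{-1}(m(\theta')-m(\theta))\|=\zeta\mu_{\min}\Lambda=c_0\mu_{\min}.$$
By Lemma 4.8(3), $\|\theta'-\theta\|\ge c_2$ for a constant $c_2>0$.

**Step 3: the round trip.** By Step 1, some $w$ takes $\theta$ to $\theta'$, and some $w'$ takes $\theta'$ to $\theta$. By (5) and the Cauchy–Schwarz inequality,
$$\zeta\,w\cdot y+R(\theta')-R(\theta)\ge\frac{\nu c_2^2}T,\qquad-\zeta\,w'\cdot y+R(\theta)-R(\theta')\ge\frac{\nu c_2^2}T.$$
Adding these eliminates the penalty:
$$\zeta\,(w-w')\cdot y\ge\frac{2\nu c_2^2}T.\tag{15}$$

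The point $\theta'$ is $\epsilon$-optimal for $w$, and $m(\theta)+y\in\mathcal M$. Hence $(1-\zeta)\,w\cdot y\le\epsilon$, so $w\cdot y\le2\epsilon$. Likewise, $\theta$ is $\epsilon$-optimal for $w'$, and $m(\theta)-y\in\mathcal M$. Hence $-w'\cdot y\le\epsilon$.

The left side of (15) is therefore at most $3\zeta\epsilon=3c_0\epsilon/\Lambda$. We conclude that
$$T\ge\frac{2c_2^2}{3c_0}\cdot\frac{\nu\Lambda}\epsilon\ge c\,\nu\,\epsilon^{-\kappa}.$$

**Step 4: the two special cases.** Both methods are continuous in $w$. Put $\Psi=J_w+R$ and $d_t=\theta_{t+1}-\theta_t$. Smoothness gives
$$\Psi(\theta_{t+1})-\Psi(\theta_t)\ge\nabla\Psi(\theta_t)\cdot d_t-\tfrac{L_R}2\|d_t\|^2.$$

For gradient ascent, $\nabla\Psi(\theta_t)=d_t/\eta_t$, so (5) holds with $\nu=L_R/2$.

For the heavy-ball method, $\nabla\Psi(\theta_t)=(d_t-\alpha d_{t-1})/\eta$ with $d_0=0$. Sum over $t$ and use $\sum_td_t\cdot d_{t-1}\le\sum_t\|d_t\|^2$. This gives (5) with $\nu=(1-\alpha)/\eta-L_R/2\ge L_R/2$.

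It remains to show that $L_R\ge c$. For a unit vector $w$, the function
$$J_w=\tfrac12\big[(J_w+R)-(J_{-w}+R)\big]$$
is $L_R$-smooth and bounded by $C$, and $\|\nabla J_w(0)\|=\|F(0)w\|\ge c$. One gradient step from $0$ with step size $1/L_R$ increases $J_w$ by at least $c^2/(2L_R)$. This increase is at most $2C$, so $L_R$ is bounded below by a positive constant. ∎
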